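# The Optimal Proximity Bound for Polyhedra of Dimension at Most Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $A\in\mathbb Z^{m\times n}$ have rank $m<n$, let $b\in\mathbb Z^m$, and suppose that $P=\{x\in\mathbb R^n_{\ge0}:Ax=b\}$ contains an integer point. We prove that if $\dim P\le3$, and in particular if $n\le m+3$, then every vertex of $P$ lies within $\ell_\infty$-distance $\Delta(A)/\gcd(A)-1$ of an integer point of $P$. Here $\Delta(A)$ and $\gcd(A)$ are the largest absolute value and the greatest common divisor of the $m\times m$ minors of $A$. The bound is sharp, and extends a theorem of Williams for $n=m+1$. It follows from a result on optimal solutions that applies to every norm. In arbitrary dimension $k$ we obtain the same bound multiplied by $\lceil k/3\rceil$, which improves the general estimate of Celaya, Kuhlmann, Paat and Weismantel.

**Keywords:** Integer programming, proximity, integrality gap, subdeterminants, lattice points.

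## 1. Introduction

We begin with notation. Throughout, $A\in\mathbb Z^{m\times n}$ has rank $m<n$ and $b\in\mathbb Z^m$. For $\tau\subset\{1,\dots,n\}$, let $A_\tau$ consist of the columns of $A$ with indices in $\tau$. Write $\Delta(A)$ for the largest absolute value of an $m\times m$ minor of $A$, write $\gcd(A)$ for the greatest common divisor of these minors, and put

$$\delta=\frac{\Delta(A)}{\gcd(A)}.$$

We always assume that the polyhedron

$$P=P(A,b)=\{x\in\mathbb R^n_{\ge0}:Ax=b\}$$

contains an integer point. Its *vertex distance* is

$$d(A,b)=\max_{x^*}\ \min_{z\in P\cap\mathbb Z^n}\|x^*-z\|_\infty,$$

where $x^*$ runs over the vertices of $P$. This quantity measures how far a solution of a linear relaxation can be from the feasible points of the integer program.

The theorem of Cook et al. [5] gives $d(A,b)\le(n-m)\delta$. Celaya et al. [4, Theorem 5] improved this to

$$d(A,b)<\frac{4(n-m)+2}{9}\,\delta\qquad(n-m\ge2).\tag{1}$$

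Their proof rests on two low-dimensional estimates [4, Lemmas 3 and 5], which give $d(A,b)<\delta$ for $n-m\le2$ and $d(A,b)<\frac43\delta$ for $n-m=3$. Bounds in the $\ell_1$-norm appear in [6, 9], and Aliev et al. [1] proved the Euclidean bound $\sqrt{\det(AA^T)}/\gcd(A)-1$. Paat et al. [11] conjectured that $\ell_\infty$-proximity can be bounded in terms of the subdeterminants alone.

The optimal estimate $d(A,b)\le\delta-1$ has been established in several special situations. It was proved for $m=1$ by Aliev et al. [3], for $m=2$ by Kuhlmann and Xu [8], and for $\delta\le2$ by Celaya et al. [4, Theorem 6]. For unrestricted $m$ and $\delta$, Williams [13] proved it when $n=m+1$, so that $P$ is contained in a line. Our main result extends his theorem to polygons and to three-dimensional polyhedra, with any number of facets.

**Theorem 1.** *Let $A\in\mathbb Z^{m\times n}$ have rank $m<n$, let $b\in\mathbb Z^m$, and suppose that $P\cap\mathbb Z^n\neq\emptyset$. If $\dim P\le3$, and in particular if $n\le m+3$, then*

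$$d(A,b)\le\frac{\Delta(A)}{\gcd(A)}-1.\tag{2}$$

Thus the constant $4/3$ of [4] is replaced by $1$, and the additive term is exact as well. To see that (2) is sharp, we pad a standard knapsack example (cf. [3]) with an identity matrix. For any $m<n$ and any integer $\delta\ge2$, take

$$A=\begin{pmatrix}1&\delta&\cdots&\delta&0\\0&0&\cdots&0&I_{m-1}\end{pmatrix},\qquad b=(\delta-1,0,\dots,0)^T,\tag{3}$$

where $\delta$ occurs $n-m$ times in $A$. Then $\Delta(A)=\delta$ and $\gcd(A)=1$. The polyhedron $P$ is a simplex of dimension $n-m$ whose only integer point is $(\delta-1)e_1$. Its vertex $(1-1/\delta)e_2$ has distance exactly $\delta-1$ from that point.

Together with the results of [3, 8] for $m\le2$, Theorem 1 shows that (2) holds for every system with $n\le6$ variables.

We derive Theorem 1 from a more precise statement. For $\tau=\{i_0<\dots<i_m\}$, let

$$r^\tau=\frac1{\gcd(A)}\sum_{j=0}^m(-1)^j\det\big(A_{\tau\setminus\{i_j\}}\big)\,e_{i_j},$$

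and let $K(A)$ be the convex hull of all the vectors $\pm r^\tau$. Each $r^\tau$ lies in $\ker A\cap\mathbb Z^n$ and satisfies $\|r^\tau\|_\infty\le\delta$. Given $c\in\mathbb Q^n$, consider the integer program

$$\min\{c^Tx:x\in P\cap\mathbb Z^n\}\tag{4}$$

and its relaxation

$$\min\{c^Tx:x\in P\}.\tag{5}$$

**Theorem 2.** *Let $A\in\mathbb Z^{m\times n}$ have rank $m<n$, let $b\in\mathbb Z^m$ and $c\in\mathbb Q^n$, and suppose that (4) is feasible and bounded. Put $k=\dim P$. For every optimal vertex $x^*$ of (5) there is an optimal solution $z^*$ of (4) such that*

$$x^*-z^*\in\left\lceil\frac k3\right\rceil\left(1-\frac1\delta\right)K(A).\tag{6}$$

*In particular, $\|x^*-z^*\|_\infty\le\lceil k/3\rceil(\delta-1)$.*

Theorem 1 is the case $c=0$, $k\le3$. The inclusion (6) gives a bound in every norm, and example (3) shows that for $1\le k\le3$ its factor cannot be lowered. Since $k\le n-m$ and $\lceil l/3\rceil\le(4l+2)/9$ for all integers $l\ge2$, Theorem 2 improves (1) for every value of $n-m\geq 2$. We do not claim that (6) is sharp for $k\ge4$, and we do not know whether (2) holds in all dimensions.

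The *integer programming gap* $\operatorname{Gap}(c,A)$ is the largest difference between the optimal values of (4) and (5), taken over all $b\in\mathbb Z^m$ for which (4) is feasible and bounded. Applying $c^T$ to (6) gives the following extension of [13, Corollary 1].

**Corollary 1.** *Let $A\in\mathbb Z^{m\times n}$ have rank $m<n$ and let $c\in\mathbb Q^n$. Then*

$$\operatorname{Gap}(c,A)\le\left\lceil\frac{n-m}3\right\rceil\left(1-\frac1\delta\right)\max_\tau|c^Tr^\tau|\le\left\lceil\frac{n-m}3\right\rceil(\delta-1)\|c\|_1.$$

For $n\le m+3$, both inequalities are equalities in example (3) with $c=e_1$.

The formulation (6) is modelled on a theorem of Kuhlmann and Xu [8, Theorem 2], who proved an inclusion with the factor $1-1/\delta$ for $m=1$. Their result builds on work of Sissokho [12] on Hilbert bases; see also [7]. The passage from dimension three to arbitrary dimension uses the splitting argument of Celaya et al. [4, Lemma 6]. Our contribution is the three-dimensional statement, Proposition 1 below. In place of the volume argument of [4], we subdivide space by additional lattice planes that do not increase the relevant determinants. This leaves only cones over a triangle or a trapezoid, which can be treated directly.

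## 2. Proof of Theorem 2

By a *form* we mean a linear function on $\mathbb R^3$. It is *integral* if its coefficients are integers. For forms $f$ and $g$, the vector $f\times g$ is defined by $h(f\times g)=\det(h,f,g)$ for all forms $h$. Up to sign, determinants and cross products do not depend on the chosen basis of $\mathbb Z^3$.

**Proposition 1.** *Let $\delta$ be a positive integer, and let $\mathcal B$ be a finite set of integral forms of rank three such that $|\det(f,g,h)|\le\delta$ for all $f,g,h\in\mathcal B$. Put $K=\operatorname{conv}\{f\times g:f,g\in\mathcal B\}$. Let $v\in\mathbb R^3$ satisfy $f(v)\ge0$ for all $f\in\mathcal B$, and suppose that*

$$Q=\{x\in\mathbb R^3:0\le f(x)\le\lceil f(v)\rceil\ \text{ for all }f\in\mathcal B\}$$

*contains no nonzero integer point. Then $v\in(1-1/\delta)K$.*

We prove Proposition 1 in Sections 3 and 4, and assume it for now.

*Proof of Theorem 2.* For $v\in\ker A$, put

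$$Q(v)=\{x\in\ker A:\min(0,\lfloor v_i\rfloor)\le x_i\le\max(0,\lceil v_i\rceil)\ \text{ for all }i\}.$$

Call $v$ *reduced* if $Q(v)\cap\mathbb Z^n=\{0\}$. If $w\in Q(v)$, then $Q(w)\subset Q(v)$. Hence every point of $Q(v)$ is reduced whenever $v$ is. Let $F(v)$ be the space of kernel vectors whose support is contained in that of $v$, and put $k(v)=\dim F(v)$.

*Step 1: the choice of $z^*$.* Let $N=\{i:x_i^*=0\}$. Among the optimal solutions of (4), choose $z^*$ with $\sum_{i\in N}z_i^*$ minimal. We claim that $v=x^*-z^*$ is reduced.

Suppose that $h$ is a nonzero integer point of $Q(v)$. Since $v_i\ge-z_i^*$ for all $i$, we have $z^*+h\in P$. For $i\in N$ we have $v_i\le0$, and so $h_i\le0$. Thus $x^*-\varepsilon h\in P$ for small $\varepsilon>0$, which gives $c^Th\le0$. Therefore $z^*+h$ is optimal. The columns of $A$ outside $N$ are linearly independent, so $h_i<0$ for some $i\in N$. This contradicts the choice of $z^*$.

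The point $(x^*+z^*)/2\in P$ is positive on the support of $v$. Hence $k(v)\le k$.

*Step 2: splitting.* We recall the argument of [4, Lemma 6]. Suppose that $k(v)>3$, and consider the polytope

$$\{x\in F(v):0\le x_i/v_i\le1\ \text{ whenever }v_i\ne0\}.$$

Only lower constraints are tight at its vertex $0$, and only upper constraints are tight at its vertex $v$. The simplex method, with an anti-cycling rule, leads from a feasible basis at $0$ to one at $v$ by exchanging one constraint at a time. Some intermediate basis therefore has exactly three upper constraints and $k(v)-3$ lower constraints. The corresponding vertex $w$ satisfies

$$w,\ v-w\in Q(v),\qquad k(w)\le3,\qquad k(v-w)\le k(v)-3.$$

By induction, $v$ is a sum of at most $\lceil k/3\rceil$ reduced vectors $w$ with $k(w)\le3$. It remains to show that every such $w$ lies in $(1-1/\delta)K(A)$.

*Step 3: passing to three variables.* We may assume that $l=n-m\ge3$. Otherwise, append zero columns to $A$ and zeros to $w$. This preserves $\delta$, $k(w)$ and reducedness, and deleting the new coordinates maps the new polytope $K(A)$ onto the old one.

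Let the columns of $B\in\mathbb Z^{n\times l}$ form a basis of $\ker A\cap\mathbb Z^n$, and write $B^J$ for the submatrix of rows indexed by $J$. For every $m$-set $\gamma$ with complement $\bar\gamma$, we have the standard identity

$$|\det B^{\bar\gamma}|=\frac{|\det A_\gamma|}{\gcd(A)}.\tag{7}$$

See [2, Lemma 10] for nonsingular $A_\gamma$; otherwise both sides vanish.

Since $k(w)\le3$, there is a set $J$ of $l-3$ indices at which $w$ vanishes and whose rows in $B$ are linearly independent. Choose the lattice basis so that the first three columns of $B^J$ are zero. Let $q\ge1$ be the absolute determinant of the remaining columns of $B^J$, with $q=1$ if $J=\emptyset$. Let $B'$ consist of the first three columns of $B$. Then $w=B'w'$ for some $w'\in\mathbb R^3$.

Let $f^i$ be the form given by the $i$-th row of $B'$, multiplied by $-1$ if $w_i<0$. These forms have rank three, and $f^i=0$ for $i\in J$. For distinct $i,j,j'\notin J$, the block structure of $B$ gives

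$$q\,|\det(f^i,f^j,f^{j'})|=\big|\det B^{J\cup\{i,j,j'\}}\big|\le\delta.\tag{8}$$

As $w$ is reduced, Proposition 1 applies to these forms and gives $w'\in(1-1/\delta)K$.

Finally, let $j,j'\notin J$ be distinct, and let $\tau$ be the complement of $J\cup\{j,j'\}$. By (7) and (8), the entries of the kernel vector $qB'(f^j\times f^{j'})$ have the same absolute values as those of $r^\tau$. If $r^\tau\ne0$, then $\ker A_\tau$ is a line. In every case, therefore, $qB'(f^j\times f^{j'})=\pm r^\tau$. It follows that $B'K\subset K(A)$, and so $w\in(1-1/\delta)K(A)$. □

## 3. Two Lemmas

Let $\mathcal B$ be a finite set of integral forms of rank three, let $v\in\mathbb R^3$, and let $\alpha$ be a rational form with $\alpha(v)>0$. Consider the symmetric convex set of forms

$$Z=\operatorname{conv}(\mathcal B\cup-\mathcal B)+\mathbb R\alpha.\tag{9}$$

We call a cone *admissible* if, for some basis $x_1,x_2,x_3\in Z$ of the lattice of integral forms, it is of one of two types:

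* *triangular:* $\{x_1,x_2,x_3\ge0\}$;
* *trapezoidal:* $\{x_1,x_2,x_3,x_4\ge0\}$, where $x_4=p_1x_1+p_2x_2-x_3$ belongs to $Z$ and $p=(p_1,p_2)$ is a pair of positive integers.

In the description of a trapezoidal cone we may interchange the indices $1$ and $2$, or the forms $x_3$ and $x_4$. If $p=(1,1)$, we may also interchange the pairs $(x_1,x_2)$ and $(x_3,x_4)$.

A form *cuts* a cone if it takes both positive and negative values on it. The first lemma is in the spirit of the fact that the cells of the Farey diagram of digital lines are triangles or quadrilaterals [10].

**Lemma 1.** *There is an admissible cone that contains $v$ and is cut by no integral form in $Z$.*

*Proof.* Let $\alpha_0$ be the primitive integral form that is a positive multiple of $\alpha$. Modulo $\alpha_0$, the integral forms make up a planar lattice, and $Z$ becomes a polygon containing $0$ and two independent lattice vectors. Choose two such vectors spanning a triangle of least area with $0$. This triangle has no further lattice points, so the two vectors form a basis. Lift them to integral forms $g,g'\in Z$ whose values at $v$ lie in $[0,\alpha_0(v))$. Then

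$$C_0=\{g,\ \alpha_0-g,\ g',\ \alpha_0-g'\ge0\}$$

is an admissible cone with $p=(1,1)$. It contains $v$, and $\alpha\ge0$ on $C_0$.

If an integral form $n_0\alpha_0+n_1g+n_2g'\in Z$ cuts $C_0$, then $(n_1,n_2)$ belongs to a finite set and $|n_0|<|n_1|+|n_2|$. Hence $C_0$ has only finitely many admissible subcones. Among those containing $v$, let $C$ be minimal under inclusion. We show that $C$ has the required property.

*Two ways to subdivide $C$.* For $\xi\in\mathbb R^2$, put $w_\xi=x_3-\xi_1x_1-\xi_2x_2$. Minimality excludes each of the following situations.

(a) $C$ is trapezoidal and $x_1-x_2\in Z$.

(b) $w_\xi\in Z$ for some $\xi\in\mathbb Z^2_{\ge0}\setminus\{0\}$ which, if $C$ is trapezoidal, also satisfies $\xi\le p$ and $\xi\ne p$.

Indeed, in (a), the part of $C$ where $x_1\ge x_2$ is admissible, with basis $x_1-x_2,x_2,x_3$ and parameter $(p_1,p_1+p_2)$. The other part is admissible by symmetry.

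In (b), the part of $C$ where $w_\xi\le0$ has the trapezoidal description with parameter $\xi$. In the basis $x_1,x_2,w_\xi$, the other part is either triangular or has the trapezoidal description with parameter $p-\xi$. Both parts are admissible unless a parameter has a zero entry. A part with parameter $(q,0)$, $q\geq 1$, is, in its own coordinates, the union of the triangular cones

$$\{x_2,\ x_3-ix_1,\ (i+1)x_1-x_3\ge0\},\qquad i=0,\dots,q-1.$$

These are admissible, because $x_3-ix_1$ is a convex combination of $x_3$ and $-x_4$ for $0\le i\le q$. The parameter $(0,q)$ is treated in the same way. In both (a) and (b), then, $v$ would lie in a smaller admissible cone.

*Two properties of $Z$.* For real $q_1,q_2\ge1$,

$$f,\ g,\ q_1f+q_2g\in Z\quad\Longrightarrow\quad f+g\in Z.\tag{10}$$

This follows from convexity and the identity

$$(q_1+q_2-1)(f+g)=(q_1f+q_2g)+(q_2-1)f+(q_1-1)g.$$

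Write $\alpha=\alpha_1x_1+\alpha_2x_2+\alpha_3x_3$. Since $\alpha\ge0$ on $C$, we may assume that all $\alpha_i\ge0$, after interchanging $x_3$ and $x_4$ if necessary. Then, for $q_1,q_2\ge1$ and $q_3\ge0$,

$$q_1x_1+q_2x_2-q_3x_3\in Z\quad\Longrightarrow\quad x_1+x_2\in Z.\tag{11}$$

If $\alpha_3>0$, add $(q_3/\alpha_3)\alpha$ to the form on the left and use (10). If $\alpha_3=0$ and, say, $\alpha_1\ge\alpha_2$, use $x_1+x_2=\alpha/\alpha_1+(1-\alpha_2/\alpha_1)x_2$.

Now suppose that an integral form $w=q_3x_3-q_1x_1-q_2x_2\in Z$ cuts $C$.

*The triangular case.* After changing the sign of $w$ and permuting indices, we may assume that $q_1,q_3\ge1$ and $q_2\ge0$. Let $\xi=(\lceil q_1/q_3\rceil,\lceil q_2/q_3\rceil)$. Then

$$w_\xi=w/q_3-(s_1x_1+s_2x_2),\qquad 0\le s_1,s_2\le1-1/q_3.$$

If $q_2=0$, then $s_2=0$. If $q_2\ge1$, then $x_1+x_2\in Z$ by (11). Either way, $s_1x_1+s_2x_2\in(1-1/q_3)Z$. Hence $w_\xi\in Z$, which is situation (b).

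*The trapezoidal case.* If $q_3=0$, then $q_1$ and $q_2$ have opposite signs, and (10) gives situation (a). So we may assume that $q_3\ge1$. Applying (11) to $x_4$ shows that $x_1+x_2\in Z$.

Triangulate the plane by the lines on which $\xi_1$, $\xi_2$ or $\xi_1-\xi_2$ is an integer. The point $(q_1/q_3,q_2/q_3)$ is a convex combination $\sum_i\theta_i\xi^i$ of some of the vertices of one triangle, where the $\theta_i$ are positive multiples of $1/q_3$. The difference of two distinct forms $w_{\xi^i}$ is one of $\pm x_1,\pm x_2,\pm(x_1+x_2)$. Since $1/q_3+1-\theta_i\le1$, we get

$$w_{\xi^i}=\frac w{q_3}+\sum_{j\ne i}\theta_j\,(w_{\xi^i}-w_{\xi^j})\in Z.$$

The form $w_\xi$ is nonnegative on $C$ exactly when $\xi\le0$, and nonpositive exactly when $\xi\ge p$. Suppose that no $w_{\xi^i}$ cuts $C$. Since $w$ does, both signs occur among these forms. This forces $p=(1,1)$ and $\{\xi^i\}=\{(0,0),(1,1)\}$. Then $w$ is a combination of $x_3$ and $-x_4$ with positive integer coefficients, so $x_3-x_4\in Z$ by (10). This is situation (a) with the two pairs interchanged.

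Thus $w_\xi\in Z$ cuts $C$ for some $\xi\in\mathbb Z^2$. If $0\le\xi\le p$, we are in situation (b). Otherwise, by the symmetries of $C$, we may assume that $\xi_2\le-1$, and then $\xi_1\ge1$. The convex set $\{\eta:w_\eta\in Z\}$ contains $0$, $p$ and $\xi$. The segment from $\xi$ to $p$ crosses the first axis at a point $(\eta_1,0)$ with $\eta_1\ge1$. Hence $w_{(1,0)}\in Z$, which is again situation (b). □

The second lemma is an elementary inequality.

**Lemma 2.** *Let $y_i,a_i,k_i$ $(0\le i\le r)$ be nonnegative real numbers with*

$$\sum_{i=0}^ry_i\ge1,\qquad k_0\ge1+\sum_{i=0}^ry_ik_i.$$

*Suppose that $a_0\le a_i$ and $k_0a_i-k_ia_0\le1$ for $1\le i\le r$. Put $Y=y_1+\dots+y_r$. Then $a_0\le Y$ and $\sum_{i=0}^ry_ia_i\le Y$.*

*Proof.* The two displayed assumptions give $\sum_{i\ge1}y_i(k_0-k_i)\ge1$. Also $a_0(k_0-k_i)\le k_0a_i-k_ia_0\le1$. Hence

$$a_0\le\sum_{i\ge1}y_i\,a_0(k_0-k_i)\le Y.$$

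It follows that

$$k_0\sum_{i\ge0}y_ia_i=a_0\sum_{i\ge0}y_ik_i+\sum_{i\ge1}y_i(k_0a_i-k_ia_0)\le Y(k_0-1)+Y.$$

Dividing by $k_0\ge1$ completes the proof. □

## 4. Proof of Proposition 1

### 4.1. Normalisation

Put $\rho=1-1/\delta$. The set $K$ is a full-dimensional symmetric rational polytope, so it is the unit ball of a norm $\|\cdot\|_K$. Suppose, for a contradiction, that $\|v\|_K>\rho$.

Replace $v$ by a vertex of $Q$ of largest norm. The hypotheses remain valid, since the polytope $Q$ can only shrink. By Cramer's rule, we now have $Dv\in\mathbb Z^3$ for some integer $1\le D\le\delta$. Therefore

$$g(v)<1\quad\Longrightarrow\quad g(v)\le\rho\qquad\text{for every integral form }g.\tag{12}$$

Let $t=\|v\|_K>\rho$. As $v$ is a nonzero point of $Q$, it is not integral. Thus $\delta\ge2$ and $\rho\ge1/2$. Since $v\in tK$, we also have

$$f(v)\le t\delta\qquad\text{for all }f\in\mathcal B.\tag{13}$$

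A facet of $K$ containing $v/t$ gives a rational form $\alpha$ with $\alpha(v)=t$ and $|\alpha|\le1$ on $K$. Define $Z$ by (9). By multilinearity,

$$|\det(\alpha,f,g)|\le1\qquad\text{for all }f,g\in Z.\tag{14}$$

Let $C$ be the cone given by Lemma 1. We use its basis $x_1,x_2,x_3$ as coordinates, with unit vectors $e_1,e_2,e_3$. We write $v=(v_1,v_2,v_3)$, and $f_i=f(e_i)$ for any form $f$.

No form in $\mathcal B$ cuts $C$. Nor does $\alpha$, since a positive multiple of it is an integral form in $Z$. Hence $\alpha\ge0$ on $C$. If some $f\in\mathcal B$ is nonpositive on $C$, then $f(v)=0$, and replacing $f$ by $-f$ changes none of $Q$, $K$ and $Z$. So we may assume that every $f\in\mathcal B$ is nonnegative on $C$.

Put $u_f=\lceil f(v)\rceil$. A nonzero point $h\in C\cap\mathbb Z^3$ does not belong to $Q$, so some $f\in\mathcal B$ satisfies

$$f(h)\ge u_f+1\ge f(v)+1.\tag{15}$$

We say that such an $f$ *blocks* $h$.

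Let $\beta=x_1+x_2+x_3$ if $C$ is triangular, and $\beta=x_1+x_2$ if $C$ is trapezoidal. Then $R=C\cap\{\beta=1\}$ is a lattice polygon. Its vertices are $e_1,e_2,e_3$ in the first case, and $e_i$ and $e_i+p_ie_3$ $(i=1,2)$ in the second. Up to sign, each vertex is the cross product of two of the forms defining $C$. By (14),

$$0\le\alpha\le1\quad\text{on }R.\tag{16}$$

**Lemma 3.** *We have $1\le\beta(v)\le2\rho$. In particular, $t>\beta(v)/2$, and $\alpha$ exceeds $1/2$ at some vertex of $R$.*

*Proof.* By (16), $\beta(v)\ge t>\rho$. So $\beta(v)\ge1$ by (12).

Triangulate $R$ using all its lattice points. This gives a basis $h^1,h^2,h^3\in R$ of $\mathbb Z^3$ and numbers $\lambda_i\ge0$ with $v=\sum_i\lambda_ih^i$. Each $\lambda_i$ is the value at $v$ of an integral form, and $\beta(v)=\sum_i\lambda_i$. Let $f^i$ block $h^i$, and put $M_{ij}=f^i(h^j)\in\mathbb Z_{\ge0}$. By (15),

$$M_{ii}(1-\lambda_i)\ge1+\sum_{j\ne i}M_{ij}\lambda_j.\tag{17}$$

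Thus every $\lambda_i<1$. If two of the $\lambda_i$ have sum less than $1$, then (12), applied to this sum and to the third coefficient, gives $\beta(v)\le2\rho$.

Suppose instead that $\lambda_j\ge1-\lambda_i$ whenever $i\ne j$. Then $0<\lambda_i<1$ for all $i$, and (17) together with integrality gives

$$M_{ii}-\sum_{j\ne i}M_{ij}\ge2.$$

Assume that $M_{11}$ is the largest diagonal entry. The Schur complement $M'_{ij}=M_{ij}-M_{i1}M_{1j}/M_{11}$ satisfies, for $\{i,j\}=\{2,3\}$,

$$M'_{ii}-|M'_{ij}|\ge M_{ii}-M_{ij}-M_{i1}\frac{M_{12}+M_{13}}{M_{11}}\ge2.$$

Its determinant is therefore at least $4$. Hence

$$\delta\ge|\det(f^1,f^2,f^3)|=\det M\ge4M_{11}\ge8.$$

On the other hand, Cramer's rule reads

$$\det(f^1,f^2,f^3)\,v=f^1(v)\,f^2\times f^3+f^2(v)\,f^3\times f^1+f^3(v)\,f^1\times f^2.$$

Since $0\le f^i(v)<M_{ii}\le M_{11}$, it gives $t\le3/4<\rho$, a contradiction. □

### 4.2. The triangular case

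Suppose that $C$ is triangular, and number the coordinates so that $\alpha_1\ge\alpha_2\ge\alpha_3\ge0$. Each $f\in\mathcal B$ has nonnegative coefficients. Taking $g$ in (14) to be a coordinate form gives

$$|f_j\alpha_i-f_i\alpha_j|\le1\qquad\text{for all }i,j.$$

Applying (15) to $e_i$ shows that $v_i<1$ for each $i$.

Apply Lemma 2 to the coordinates of $v$, the coefficients of $\alpha$, and the coefficients of a form blocking $e_3$, with the index $3$ in the role of $0$. It gives $t\le v_1+v_2$. By (12), $v_1+v_2\ge1$, and hence $0<v_2<1$.

Now let $f$ block $e_2$. Then

$$f_2(1-v_2)\ge1+f_1v_1\ge1+f_1(1-v_2),$$

so the integer $f_2-f_1$ is at least $2$. Consequently $1\ge f_2\alpha_1-f_1\alpha_2\ge2\alpha_1$. Thus $\alpha\le1/2$ on $R$, contrary to Lemma 3.

### 4.3. The trapezoidal case

Suppose that $C$ is trapezoidal. Then $v_1+v_2=\beta(v)\ge1$. Interchanging $x_3$ and $x_4$ if necessary, we assume that $\alpha_3\ge0$. For $i\in\{1,2\}$, write $i'=3-i$.

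We first show that

$$f_3\ge-1\qquad\text{for all }f\in\mathcal B.\tag{18}$$

Let $z=e_i+je_3$ be a vertex of $R$. If $f_3\le-2$, then

$$1\ge|\det(\alpha,f,x_{i'})|=|\alpha_3f(z)-f_3\alpha(z)|\ge2\alpha(z).$$

This would hold at all four vertices, contrary to Lemma 3.

Inequality (18) allows us to eliminate $x_3$, as in Fourier–Motzkin elimination, without any rounding loss. Let $\mathcal F=\{f\in\mathcal B:f_3=-1\}$. A form $f\in\mathcal F$ satisfies $f(e_i+je_3)\le u_f$ exactly when $j\ge f_i-u_f$. Put

$$j_i=\max\big(\{0\}\cup\{f_i-u_f:f\in\mathcal F\}\big),\qquad i=1,2,$$

and call $f\in\mathcal F$ *active at $i$* if $f_i-u_f=j_i$. For $f\in\mathcal F$, let

$$\alpha^f=\alpha+\alpha_3f.$$

This form has third coefficient zero and satisfies $\alpha^f\ge\alpha$ on $C$.

**Lemma 4.** *We have $v_1,v_2\le\rho$. Moreover, let $f\in\mathcal F$ and $i\in\{1,2\}$. If $f$ is active at $i$, or if $e_i$ is blocked by a form with third coefficient zero, then $\alpha^f_i>\alpha^f_{i'}$.*

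*Proof.* Under either hypothesis, we first find $g\in Z$ such that $\tilde g=g+g_3f$, whose third coefficient is zero, satisfies

$$\tilde g_1,\tilde g_2\ge0,\qquad\tilde g_i\ge1+\tilde g_1v_1+\tilde g_2v_2.\tag{19}$$

* If $e_i$ is blocked by a form with third coefficient zero, let $g$ be that form.
* If $f$ is active at $i$ and $j_i\le p_i$, let $g$ block $z=e_i+j_ie_3\in C$. By the definition of $j_i$ we have $g\notin\mathcal F$, so $g_3\ge0$ by (18). Thus $\tilde g\ge0$ on $C$. Since $f(z)=u_f\ge f(v)$, we get $\tilde g_i=\tilde g(z)\ge\tilde g(v)+1$.
* If $f$ is active at $i$ and $j_i>p_i$, let $g=-x_4$, so that $\tilde g=f-x_4$. For $l=1,2$ we have $\tilde g_l=f(e_l+p_le_3)\ge0$. Also $\tilde g_i=f_i-p_i\ge u_f+1\ge\tilde g(v)+1$.

If some form is active at $i$, then (19) gives $v_i<1$. If none is, then $j_i=0$, so a form blocking $e_i$ lies outside $\mathcal F$ and has only nonnegative coefficients. In that case (15) gives $v_i<1$. By (12), $v_1,v_2\le\rho$.

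For the second assertion, (14) gives

$$\big|\tilde g_1\alpha^f_2-\tilde g_2\alpha^f_1\big|=|\det(\alpha^f,\tilde g,f)|=|\det(\alpha,g,f)|\le1.$$

If $\alpha^f_i\le\alpha^f_{i'}$, then (19) and Lemma 2 would give $t\le\alpha^f(v)\le v_{i'}\le\rho$, a contradiction. □

Put

$$\theta=\frac{v_3}{p_1v_1+p_2v_2}\in[0,1],\qquad z^i=e_i+\theta p_ie_3\in R\quad(i=1,2).$$

Then $v=v_1z^1+v_2z^2$. The form $(1-\theta)x_3-\theta x_4\in Z$ vanishes at $z^1$ and $z^2$, and equals $1$ at $e_3$. Since $\det(z^1,z^2,e_3)=1$, inequality (14) yields

$$\big|g(z^1)\alpha(z^2)-g(z^2)\alpha(z^1)\big|\le1\qquad\text{for all }g\in\mathcal B.\tag{20}$$

Up to interchanging the indices $1$ and $2$, one of the following three cases occurs.

*Case 1: $j_1=j_2=0$.* We may assume that $\alpha(z^1)\le\alpha(z^2)$. Let $g$ block $e_1$. Then $g\notin\mathcal F$, so $g_3\ge0$ and

$$g(z^1)\ge g(e_1)\ge1+v_1g(z^1)+v_2g(z^2).$$

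By (20) and Lemma 2, $t\le v_2\le\rho$, a contradiction.

*Case 2: some $f$ is active at $1$ and some $g$ is active at $2$.* By Lemma 4,

$$\alpha^f_1>\alpha^f_2,\qquad\alpha^g_2>\alpha^g_1,\tag{21}$$

and no form is active at both indices. Hence $f_1-u_f\ge g_1-u_g+1$ and $g_2-u_g\ge f_2-u_f+1$. Adding these inequalities gives

$$\det(\beta,f,g)=(f_1-f_2)-(g_1-g_2)\ge2.$$

By (21), there is a convex combination $\mu$ of $f$ and $g$ such that $\alpha+\alpha_3\mu=\sigma\beta$ for some real $\sigma$. Then

$$1\ge|\det(\alpha,f,g)|=|\sigma|\det(\beta,f,g)\ge2|\sigma|.$$

Since $\alpha_3\mu(v)\ge0$, we obtain $t\le\sigma\beta(v)\le\beta(v)/2$, contrary to Lemma 3.

*Case 3: $j_2\ge1$ and no form is active at $1$.* Let $f$ be active at $2$, and let $g$ block $e_1$. As $j_1=0$, we have $g_3\ge0$. If $g_3=0$, then Lemma 4 would give both $\alpha^f_1>\alpha^f_2$ and $\alpha^f_2>\alpha^f_1$. So $g_3\ge1$.

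We claim that $\alpha_1\le\rho$. By (14) with the form $x_3$, both $|g_1\alpha_2-g_2\alpha_1|$ and $|f_1\alpha_2-f_2\alpha_1|$ are at most $1$.

* If $\alpha_1\le\alpha_2$, then $g_1\ge1+g_1v_1+g_2v_2$ and Lemma 2 give $\alpha_1\le v_2\le\rho$.
* If $\alpha_1>\alpha_2$, note that $f_2=u_f+j_2\ge u_f+1$, while $0\le f_1\le u_f-1$ because $f$ is not active at $1$. Hence $1\ge f_2\alpha_1-f_1\alpha_2\ge2\alpha_1$, and $\alpha_1\le1/2\le\rho$.

This proves the claim. Together with (16) and $p_1g_3\ge1$, it gives

$$\alpha(z^1)\le(1-\theta)t+\theta,\qquad g(z^1)\ge g(v)+1+\theta.$$

By (20),

$$t\,g(z^1)=\alpha(z^1)g(v)+v_2\big(g(z^1)\alpha(z^2)-g(z^2)\alpha(z^1)\big)\le\alpha(z^1)g(v)+v_2.$$

Combining the last two displays, we find that

$$(1+\theta)t\le\theta(1-t)g(v)+v_2.$$

Since $1-t<1/\delta$, inequality (13) gives $(1-t)g(v)\le t$. Hence $t\le v_2\le\rho$, a contradiction.

Neither type of cone can occur, so $\|v\|_K\le1-1/\delta$. This proves Proposition 1, and with it Theorems 1 and 2. □
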